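# Does Predictive Coding Leave the Origin Faster? A Quadratic Slowdown in Very Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by relaxing its activities to minimise an energy and then taking a gradient step on the weights. In deep linear networks this relaxation makes the degenerate saddle at the origin strict, which has suggested that the advantage of PC over backpropagation (BP) should grow with depth. Here we show that the advantage reverses, even when inference is exact and free. For scalar-output linear networks of any fixed width with standard Gaussian initialisation, we prove that if BP needs time $T$ to halve the excess loss, then PC needs time at least $T^{2-o(1)}$ as the depth grows. The exponent 2 is attained at width one. For initial weights of small norm $\sigma$, we prove a lower bound that holds for all widths and all sequences of mini-batches, and whose exponent is optimal. For a chain of equal weights, PC and BP change places at depth $(e+o(1))/(\sigma^2\log(1/\sigma))$. The slowdown occurs even in networks where every saddle of the energy is strict.

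## 1 Introduction

Predictive coding (PC) is a local learning algorithm that has been proposed as a biologically plausible alternative to backpropagation (BP) [2, 3]. It infers the hidden activities before each weight update. This costs computation, and the hope is that the cost is repaid by a smaller number of updates.

Innocenti, Achour, Singh and Buckley [1] gave this hope a geometric basis. For deep linear networks (DLNs), they computed the energy at the inference equilibrium and proved that the origin is a strict saddle of it at every depth. The loss, in contrast, becomes flatter there with each added layer. They conjectured that all saddles of the energy are strict. They also predicted that, at equal learning rates, PC should beat BP on deep and narrow networks, by a margin that grows with depth. Later work has retained this picture [5], and the obstacle usually identified at large depth is the difficulty of inference [1, 7, 8].

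We ask how far the prediction holds when inference is no obstacle at all. We find that it holds only up to a critical depth, and that far beyond this depth PC needs the square of the time BP needs. The reason is that PC lowers its energy by inflating the layers nearest the output. This does take the weights away from the saddle. However, it barely changes the predictions, and it weakens the error signal that reaches the remaining layers.

After the setup (§2), we state our results (§3) and discuss their implications and limitations (§4). Appendix A reviews related work and contains the proofs.

### 1.1 Summary of contributions

- From Gaussian initialisation at any fixed width, PC needs at least $e^{(2\lambda-o(1))L}$ time at depth $L$, whereas BP needs $e^{(\lambda+o(1))L}$. The constant $\lambda>0$ is explicit, and the bound is attained at width one (Theorem 1).
- Near the origin, we determine the shortest possible plateau of PC over all widths, initial directions and mini-batch sequences, to leading order in the exponent (Theorem 2).
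- For chains of equal weights, we locate the critical depth, including its constant (Theorem 3).

## 2 Preliminaries

**Notation.** We write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $N_\ell=\|W_\ell\|_F^2$. A bar denotes an average over the data, or over the current mini-batch.

### 2.1 Deep linear networks (DLNs)

A DLN has weights $\theta=(W_1,\dots,W_L)$ and end-to-end map $p=W_{L:1}$. As in [5], we take the output to be scalar. The data satisfy $\|x\|\le1$, $|y|\le1$ and $\overline{yx}\ne0$. The loss is
$$\mathcal L=\tfrac12\overline{(y-px)^2}.$$
We write $\mathcal L_0$ for its value at the origin and $\mathcal L_{\min}<\mathcal L_0$ for its minimum.

The *unit chain* is the network with all widths one and the single example $x=y=1$. It is *uniform* if all its weights start at the same value $\sigma>0$.

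### 2.2 Predictive coding (PC)

PC minimises $\frac12\sum_\ell\|z_\ell-W_\ell z_{\ell-1}\|^2$ over the hidden activities, with $z_0=x$ and $z_L=y$. By [1, Theorem 1], the average of this minimum is the *equilibrated energy*
$$\mathcal F^*=\frac{\mathcal L}{s},\qquad s=\sum_{\ell=1}^L\|b_\ell\|^2,\qquad b_\ell=W_{L:\ell+1}^\top .\tag{1}$$
PC with exact inference is gradient descent on $\mathcal F^*$, and BP is gradient descent on $\mathcal L$. We judge both by their predictions.

**Definition (Escape time).** Let $T_{\rm PC}$ and $T_{\rm BP}$ be the first times at which $\mathcal L\le(\mathcal L_0+\mathcal L_{\min})/2$ under gradient flow on $\mathcal F^*$ and on $\mathcal L$, respectively.

Since $\mathcal L_0-\mathcal L\le\|p\|$, escape requires $\|p\|$ to reach a positive constant.

## 3 Theoretical results

### 3.1 PC unbalances the layers

BP conserves the differences $N_{\ell+1}-N_\ell$ [14, 15]. Our starting point is that PC increases them. Let
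$$\psi=2\mathcal L,\qquad \xi=\overline{(y-px)x},\qquad E_\ell=\psi\|b_\ell\|^2/s^2 .$$
The quantity $E_\ell$ is the mean squared prediction error of layer $\ell$ at equilibrium.

> **Lemma 1 (Imbalance identities).** The update direction $G_\ell=-\nabla_{W_\ell}\mathcal F^*$ satisfies (see §A.3.1 for proof)
> $$W_{\ell+1}^\top G_{\ell+1}-G_\ell W_\ell^\top=\frac{\psi}{s^2}\,b_\ell b_\ell^\top,\qquad \langle W_\ell,G_\ell\rangle=\frac{p\xi}{s}+\sum_{j<\ell}E_j .\tag{2}$$

Heuristically, the results follow from three observations.

1. A small layer must absorb a definite amount of error before it grows. By Eq. 2, that error is added to the squared norm of every layer above it. The norms therefore form a staircase that rises towards the output.
2. A staircase with $k$ steps makes $s$ roughly $k!$, and $s$ grows only about linearly in time. In time exponential in $L$, therefore, only $o(L)$ layers grow.
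3. If the other layers have product $q$, the prediction has size $q\sqrt s\approx q\sqrt t$. It becomes noticeable at $t\approx q^{-2}$, whereas BP needs $t\approx q^{-1}$.

The main difficulty is to show that the matrices in the staircase stay aligned. Otherwise large norms could build up cheaply and then raise the prediction suddenly.

### 3.2 Standard initialisation

Let all hidden layers have width $n$, and let all weights be independent $\mathcal N(0,\varsigma^2)$ variables. Define
$$\lambda=-\mathbb E\log(\varsigma\chi_n),$$
where $\chi_n$ is the norm of a standard Gaussian vector in $\mathbb R^n$. This is minus the top Lyapunov exponent of the product [18]. By Jensen's inequality, $\lambda>0$ whenever $\varsigma^2\le1/n$. The standard choice $\varsigma^2=1/n$ gives $\lambda\approx0.635$ for $n=1$ and $\lambda\sim1/(2n)$ for large $n$.

> **Theorem 1 (Quadratic slowdown at fixed width).** Fix the data, $n$ and $\varsigma$ with $\lambda>0$. For every $\varepsilon>0$, with probability tending to one as $L\to\infty$ (see §A.3.2–A.3.5 for proof),
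> $$T_{\rm PC}\ge e^{(2\lambda-\varepsilon)L},\qquad e^{(\lambda-\varepsilon)L}\le T_{\rm BP}\le e^{(\lambda+\varepsilon)L}.$$
> For the unit chain, conditionally on $p(0)>0$, we also have $T_{\rm PC}\le e^{(2\lambda+\varepsilon)L}$ with probability tending to one.

Thus $T_{\rm PC}\ge T_{\rm BP}^{2-o(1)}$, and the exponent 2 cannot be increased in general.

The unit chain satisfies the conjecture of [1]. At a critical point with $\mathcal L>0$, Eq. 2 with $\ell=L-1$ forces $W_L=0$. Then $G_L=0$ forces $W_{L-1:1}=0$. All such points are strict saddles by [1, Theorem 3]. A proof of the conjecture therefore cannot restore the predicted speed-up.

### 3.3 Initialisation near the origin

We now let the initial scale $\sigma$ be small, with no relation assumed between $\sigma$ and $L$. Set
$$\alpha=\log\sigma^{-2},\qquad \mu=\log(L\alpha),\qquad K=L\,\frac{\alpha\mu}{\alpha+\mu}.$$

> **Theorem 2 (Optimal lower bound near the origin).** For every $\varepsilon\in(0,1)$ there is $\sigma_0>0$ such that the following hold for all $\sigma\le\sigma_0$ and $L\ge64/\varepsilon$ (see §A.3.5–A.3.6 for proof).
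>
> (a) Take any widths and any initialisation with $\|W_\ell\|_F\le\sigma$ for all $\ell$. Run stochastic gradient descent (SGD) on $\mathcal F^*$ with any sequence of mini-batches and any step sizes $0<\eta_i\le1/128$. Then
> $$\|W_{L:1}\|^2\le e^{-\varepsilon K/4}\qquad\text{as long as}\qquad\sum_i\eta_i\le e^{(1-\varepsilon)K}.$$
> The same holds for gradient flow up to time $e^{(1-\varepsilon)K}$.
>
> (b) The uniform unit chain has $T_{\rm PC}\le e^{(1+\varepsilon)K}$.

On the uniform unit chain, BP follows $\dot w=(1-w^L)w^{L-1}$, so $T_{\rm BP}\asymp\sigma^{2-L}/L$. Taking $\sigma=L^{-\nu}$ with $\nu>0$ fixed gives
$$T_{\rm PC}=T_{\rm BP}^{\;2/(1+2\nu)+o(1)}.$$
PC wins for $\nu>1/2$ and loses for $\nu<1/2$. The transition can be located more precisely.

> **Theorem 3 (Critical depth).** For the uniform unit chain, let $\sigma\to0$ with $L\sigma^2\log(1/\sigma)\to z\in(0,\infty)$. Then (see §A.3.7 for proof)
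> $$\left(T_{\rm PC}/T_{\rm BP}\right)^{4/L}\longrightarrow z/e .$$

So PC is exponentially faster than BP at any fixed fraction of the depth $e/(\sigma^2\log(1/\sigma))$, and exponentially slower at any fixed multiple greater than one.

## 4 Discussion

In summary, exact inference removes the degeneracy of the origin but does not remove the exponential cost of depth. At standard initialisation and fixed width, it at least doubles the exponent.

### 4.1 Implications

The theorems of [1] are unaffected, and our results agree with the speed-ups observed there on small chains, which lie far below the critical depth. What fails is the extrapolation in depth. Negative curvature moves the last layer, but learning needs the product of all layers to move.

Better inference algorithms cannot remove this slowdown, since our bounds already assume exact inference. A remedy must change the weight update, the energy, the architecture or the initialisation.

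### 4.2 Limitations

Our results concern linear networks with scalar output and are asymptotic. We report no experiments. Theorem 1 treats gradient flow at fixed width, and the matching upper bounds for PC are proved only for chains.

We compare the algorithms at equal, bounded learning rates, which is the comparison made in [1]. Adaptive or growing learning rates could compensate for the factor $1/s$ and are not covered. Extending the bounds to several outputs and to non-linear networks remains open.

## A Appendix

### A.1 General notation and definitions

The symbol $\Delta$ is the Laplacian in $\theta$, and $\log^+=\max(\log,0)$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$. In §A.3.2–A.3.4, $L$ is large, and constants $c,C>0$ may depend on the data, $n$, $\varsigma$ and $\varepsilon$. Layers with larger index are said to lie *above*.

We set $S_0=0$ and
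$$S_\ell=I+W_\ell S_{\ell-1}W_\ell^\top=\sum_{j=1}^{\ell}W_{\ell:j+1}W_{\ell:j+1}^\top .$$

### A.2 Related work

#### A.2.1 Theories of predictive coding

Faster saddle escape was shown for a network with one hidden unit in [4], and strictness of the origin at every depth in [1]. The authors of [5] show that PC approaches BP in suitably parameterised wide networks. They describe a fast regime for networks that are deeper than wide, and note that its parameterisation is unstable. The work [6] studies the direction of PC updates and finds advantages in deep, narrow networks. Growth and imbalance of PC weights were observed in [9], as a cause of slow inference. We know of no earlier lower bound in depth on the training time of PC with exact inference.

#### A.2.2 Depth and escape times

Shamir [10] proved an exponential lower bound for BP on linear chains. Hu, Xiao and Pennington [11] treated narrow Gaussian networks, while sufficient width gives polynomial time [12]. Those lower bounds rest on the gradient being small near the initialisation. That argument is unavailable for PC, whose weights move far. Our BP estimates serve only as a self-contained baseline. Slow escape from strict saddles was shown in [13], by a different mechanism, on a specially constructed function.

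We borrow three ideas. Eq. 2 modifies the balancedness law of [14, 15]. Step 2 of §A.3.6 adapts the alignment argument of [16]. Bounding the gradient below by its radial component is a device from the analysis of homogeneous networks [17].

### A.3 Proofs and derivations

#### A.3.1 Imbalance identities (Lemma 1)

We have $s=\sum_{j\ge\ell}\|b_j\|^2+b_{\ell-1}^\top S_{\ell-1}b_{\ell-1}$ and $b_{\ell-1}=W_\ell^\top b_\ell$. Differentiating Eq. 1 gives $G_\ell=A_\ell+B_\ell$, where
$$A_\ell=\frac1s\,b_\ell(W_{\ell-1:1}\xi)^\top,\qquad B_\ell=\frac{\psi}{s^2}\,b_\ell(S_{\ell-1}b_{\ell-1})^\top .\tag{3}$$
The first identity in Eq. 2 follows from $S_\ell-W_\ell S_{\ell-1}W_\ell^\top=I$. The second follows from $b_{\ell-1}^\top S_{\ell-1}b_{\ell-1}=\sum_{j<\ell}\|b_j\|^2$. ∎

We record some consequences. First, $\|\xi\|\le\sqrt\psi$, and $\psi\le4$ when $\|p\|\le1$. Along the PC flow, define
$$d_\ell=2\int_0^tE_\ell,\qquad c_\ell=\sum_{j<\ell}d_j,\qquad h=2\int_0^t\frac{p\xi}{s}.$$
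Then $c_\ell$ is non-decreasing in both $\ell$ and $t$. Integrating Eq. 2 gives
$$N_\ell=N_\ell(0)+h+c_\ell,\qquad W_{\ell+1}^\top W_{\ell+1}\succeq W_\ell W_\ell^\top-N_\ell(0)I .\tag{4}$$

We also use the clock $\tau=\sum_{\ell=1}^L d_\ell$, for which $\dot\tau=2\psi/s=4\mathcal F^*$. With a prime denoting $d/d\tau$,
$$d_\ell'=\|b_\ell\|^2/s,\qquad u_\ell:=c_\ell'\in[0,1],\qquad h'=p\xi/\psi .$$
Finally, $\|G_\ell\|_F^2\ge\langle W_\ell,G_\ell\rangle^2/N_\ell=\dot N_\ell^2/(4N_\ell)$. Summing over $\ell$ gives
$$-(\log\mathcal F^*)'\ge\sum_\ell (N_\ell')^2/N_\ell .\tag{5}$$

#### A.3.2 Products at a Gaussian initialisation

For $\varrho>0$, let $Y_{j,i}$ be the supremum of $\|\widetilde W_{j:i}\|$ over all matrices with $\|\widetilde W_\ell-W_\ell(0)\|\le\varrho$. Put
$$Z_\ell=\sum_{1\le i<j\le\ell}Y_{\ell,j+1}\,Y_{j-1,i+1}\,Y_{\ell,i+1}.$$

**Lemma 2.** For $0<\varepsilon<\lambda/4$ there is $\varrho>0$ such that w.h.p.:

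(i) $Y_{j,i}\le L^Ce^{-(\lambda-\varepsilon)(j-i+1)}$ for all $i\le j+1$;

(ii) $\max_\ell N_\ell(0)\le\log^2L$ and $\|\theta(0)\|^2\le CL$;

(iii) at least half the layers in a given deterministic set have $Z_\ell\le\log L$.

*Proof.* A product of $r$ square Gaussian layers maps a unit vector to a vector whose norm is a product of $r$ independent copies of $\varsigma\chi_n$. Choose $\gamma\in(0,1)$ with $\mathbb E(\varsigma\chi_n)^\gamma\le e^{-\gamma(\lambda-\varepsilon/3)}$. Summing over columns, the operator norm of the product has $\gamma$-th moment at most $ne^{-\gamma r(\lambda-\varepsilon/3)}$.

Choose $r$ with $n\le e^{\gamma r\varepsilon/3}$. By dominated convergence, for small $\varrho$ such a block has $\mathbb EY^\gamma\le e^{-\gamma r(\lambda-\varepsilon)}$. Splitting a general product into independent blocks and boundedly many remaining layers gives
$$\mathbb EY_{j,i}^\gamma\le Ce^{-\gamma(\lambda-\varepsilon)(j-i+1)} .$$
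Markov's inequality and a union bound give (i). Gaussian tail bounds give (ii).

By Cauchy–Schwarz, the $(i,j)$ term of $Z_\ell$ has $\gamma/2$-th moment at most $Ce^{-c(\ell-i)}$. Hence $\mathbb EZ_\ell^{\gamma/2}\le C$, and $\mathbb P(Z_\ell>\log L)\to0$ uniformly in $\ell$. Markov's inequality for the number of such layers gives (iii). ∎

#### A.3.3 Lower bound for PC (Theorem 1)

Fix $0<\varepsilon<\lambda/4$ and set
$$k=2\lceil L/\sqrt{\log L}\rceil,\quad m=L-k,\quad \omega=e^{-(2\lambda-3\varepsilon)L},\quad \bar s=e^{(2\lambda-4\varepsilon)L},\quad \bar t=e^{(2\lambda-5\varepsilon)L}.$$
Assume the conclusions of Lemma 2, with (iii) applied to the layers in $[m,m+k/2)$. Let $D_\ell(t)=\max_{j\le\ell}\|W_j(t)-W_j(0)\|$. Let $t_*$ be the first time at which one of the following holds:
$$t=\bar t,\qquad D_m=\varrho,\qquad s=\bar s,\qquad \tau=L^2 .$$
By (i), $s(0)<\bar s$. We will show that $t_*=\bar t$ w.h.p.

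If $\ell\ge m$ and $D_\ell\le\varrho$, then (i) gives
$$\|W_{\ell:1}\|^2\le\omega,\qquad \|W_{\ell:j+1}\|^2\|W_{j-1:1}\|^2\le\omega\quad(j\le\ell).\tag{6}$$
On $[0,t_*]$ we therefore have $\|p\|^2\le\omega s\le e^{-\varepsilon L}$. It follows that $\psi=2\mathcal L_0+o(1)$, $|h'|\le Ce^{-\varepsilon L/2}$ and $|h|\le1$. By Eq. 4,
$$N_\ell\le a_\ell:=c_\ell+\log^2L+1 .$$
In particular, $\theta$ stays in the ball $\mathcal U$ of radius $L^2$ around the origin.

**Step 1: the flow cannot expand volume too much.** Let $J_t$ be the Jacobian determinant of the time-$t$ flow map at $\theta(0)$. This map is injective. It is defined for all $t\ge0$, because $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal F^*(\theta(0))$.

For fixed $t$, the initial points with $\theta(t)\in\mathcal U$ and $J_t\ge e^{L\log^2L}$ have volume at most $e^{-L\log^2L}\operatorname{vol}\mathcal U$. There are $O(L)$ parameters, so $\operatorname{vol}\mathcal U\le e^{CL\log L}$ and the Gaussian density is at most $e^{CL}$.

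The function $s^3\Delta\mathcal F^*$ is a polynomial of degree $O(L)$ whose coefficients have total absolute value $e^{O(L)}$. Hence $|\frac{d}{dt}\log J_t|=|\Delta\mathcal F^*|\le e^{CL\log L}$ on $\mathcal U$. A union bound over a time grid of mesh $e^{-CL\log L}$ shows that w.h.p.
$$\log J_t\le L\log^2L+1\qquad\text{for all }t\le t_* .\tag{7}$$

The vector field is $V/s^2$, where $V=\mathcal L\nabla s-s\nabla\mathcal L$ has divergence $\mathcal L\Delta s-s\Delta\mathcal L$. Liouville's formula gives
$$\frac{d}{dt}\log(J_ts^2)=\frac{\mathcal L\Delta s-s\Delta\mathcal L}{s^2}.$$
Both $s$ and $\mathcal L$ are quadratic in each layer, and
$$\Delta s=2\sum_{\ell\ge2}\|b_\ell\|^2\operatorname{tr}S_{\ell-1},\qquad 0\le\Delta\mathcal L\le\sum_\ell\|b_\ell\|^2\|W_{\ell-1:1}\|^2.\tag{8}$$

Eq. 6 gives $\|b_1\|^2\le\omega s$, so $\Delta s\ge s$. In the bound on $\Delta\mathcal L$, a term with $\ell\le m$ is at most $\omega s$. A term with $\ell>m$ is at most $\omega\|b_\ell\|^2\|W_{\ell-1:m+1}\|^2\le\omega\Delta s$. Thus $s\Delta\mathcal L\le L\omega\bar s\,\Delta s\le\frac12\mathcal L\Delta s$, and so $(\log J_ts^2)'\ge\Delta s/(8s)$. With Eq. 7 we obtain, on $[0,t_*]$,
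$$\tau\le\int\frac{\Delta s}{s}\,d\tau\le9L\log^2L .\tag{9}$$

**Step 2: little error remains in the large layers.** Let $\Lambda=\log^4L$ and $r=\lceil\log L\rceil$. Suppose that $a_i>\Lambda$ and $i+r\le L$. Then $i\ge2$ and $\|W_i\|^2\ge N_i/n\ge\Lambda/(2n)$.

For a unit vector $v$, let $v^+=W_\ell v/\|W_\ell v\|$. Since $\|W_\ell^\top v^+\|\ge\|W_\ell v\|$, Eq. 4 gives
$$\|W_{\ell+1}v^+\|^2\ge\|W_\ell v\|^2-\log^2L .$$
Start from a top right singular vector of $W_i$. Each of the first $r$ squared gains is then at least $\Lambda/(2n)-r\log^2L\ge e^{10}$. Hence $\|W_{i+r-1:i}\|^2\ge L^{10}$, and Eq. 8 gives $\|b_{i+r}\|^2\le L^{-10}\Delta s$. As $a_\ell$ is non-decreasing in $\ell$, we conclude that
$$a_{\ell-r}>\Lambda\quad\Longrightarrow\quad 1-u_\ell=\sum_{j\ge\ell}\frac{\|b_j\|^2}{s}\le L^{-9}\frac{\Delta s}{s}.\tag{10}$$

**Step 3: large norms cost time.** Define $\Theta=\sum_\ell\log^+(a_\ell/\Lambda)$, so that $\Theta(0)=0$. From $(N_\ell')^2\ge2N_\ell'-1$ and $a_\ell\ge\max(1,N_\ell)$ we get
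$$\frac1{a_\ell}\le\frac{(N_\ell')^2}{N_\ell}+2(1-u_\ell)+2|h'| .$$
Eq. 10 applies to all but the lowest $r$ of the layers with $a_\ell>\Lambda$. Using Eq. 5, we have almost everywhere
$$\Theta'\le\sum_{\ell:\,a_\ell>\Lambda}\frac1{a_\ell}\le-(\log\mathcal F^*)'+\frac r\Lambda+2L^{-8}\frac{\Delta s}{s}+2L|h'| .$$
By Eq. 9, the last three terms integrate to $o(L)$. Since $\mathcal F^*(\theta(0))\le1$ and $\mathcal F^*\ge\mathcal L_0/(2s)$, this yields $\Theta\le\log s+o(L)$.

Also $\dot\Theta\le L\dot\tau\le CL/s$. Hence $\frac{d}{dt}e^\Theta\le e^{o(L)}$, and
$$\Theta\le\log(1+t)+o(L)\le(2\lambda-5\varepsilon+o(1))L .\tag{11}$$

**Step 4: only the time limit can be reached.** Eq. 9 excludes $\tau=L^2$. By (i) and Eq. 11,
$$s\le L^C\prod_{\ell>m}a_\ell\le L^C\Lambda^ke^\Theta=e^{\Theta+o(L)}<\bar s .$$

Suppose finally that $D_m(t_*)=\varrho$. For each $\ell\ge m$, consider the interval up to the first time at which $D_\ell=\varrho$. On this interval, for $j\le\ell$, Eq. 6 gives
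$$\int\|A_j\|\,dt\le C\sqrt{\omega\bar s}\,\tau=o(1).$$
Moreover, $S_{j-1}b_{j-1}=\sum_{i<j}W_{j-1:i+1}b_i$ gives $\|B_j\|\le Z_\ell E_\ell$. Therefore $\varrho\le o(1)+Z_\ell d_\ell/2$, and so $d_\ell(t_*)\ge\varrho/Z_\ell$.

By (iii), each of the top $k/2$ layers now has $c_\ell\ge\varrho k/(4\log L)\ge\Lambda\sqrt L$. This gives $\Theta\ge\frac k4\log L$, which contradicts Eq. 11.

Hence $t_*=\bar t$, and $\|p\|^2\le e^{-\varepsilon L}$ up to that time. Since $\varepsilon$ can be arbitrarily small, the lower bound follows. ∎

#### A.3.4 Escape time of BP (Theorem 1)

While every layer is within $\varrho$ of its initial value, Lemma 2(i) bounds $\|p\|$ and the speed of each layer by $e^{-(\lambda-\varepsilon-o(1))L}$. This proves the lower bound.

For the upper bound, let $\Gamma=\mathcal L_0-\mathcal L$. Under BP, $\dot\Gamma=\|\nabla\mathcal L\|^2$ and $\dot N_\ell=2p\xi\le2\Gamma$ for every $\ell$. Write $M=\max_\ell N_\ell$.

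**Lemma 3.** If $\Gamma(t_0)=\Gamma_0>0$ and $M(t_0)=M_0$, then $T_{\rm BP}\le t_0+CM_0\Gamma_0^{-1-C/\sqrt L}$.

*Proof.* Before $T_{\rm BP}$ the excess loss is bounded below, so $\|\xi\|\ge c$. Also $\Gamma\le\|p\|\le\|b_1\|\sqrt M$. The first-layer gradient therefore gives $\dot\Gamma\ge c^2\Gamma^2/M$. The radial components of all layers give $\dot\Gamma\ge L\dot M^2/(4M)$.

The geometric mean of these bounds is $\dot\Gamma/\Gamma\ge\frac c2\sqrt L\,|\dot M|/M$. Since $\Gamma\le1$, we get $M\le M_0\Gamma_0^{-2/(c\sqrt L)}$. Now integrate $-\frac{d}{dt}\Gamma^{-1}\ge c^2/M$. ∎

Let $g=\exp(-\lambda L-L^{2/3})$. The initial values of $\|b_1\|$ and $\|p\|$ are distributed as products of independent scaled $\chi$ variables. By Chebyshev's inequality, both lie in $\exp(-\lambda L\pm L^{2/3}/2)$ w.h.p. In particular, $\mathcal B=\{\|\nabla\mathcal L\|\le2g\}$ has Gaussian measure $o(1)$.

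Let $\mathcal A$ be the set of initial points that satisfy these estimates and Lemma 2(i)–(ii), but have $\Gamma<g/L^2$ throughout $[0,2/g]$. We claim that $\mathbb P(\mathcal A)\to0$. On $\mathcal A$ we have $N_\ell(t)\le N_\ell(0)+4/L^2$. The Gaussian density at $\theta(t)$ is therefore at least $1-o(1)$ times its value at $\theta(0)$.

While $\Gamma<0$,
$$\|\nabla\mathcal L\|^2\ge(p\xi)^2\sum_\ell N_\ell^{-1}\ge L\Gamma^2/C .$$
So $\Gamma\ge-g$ from time $1/g$ at the latest. The path until $\Gamma\ge-g$ has length at most $\sqrt{C/L}\,\log^+(|\Gamma(0)|/g)\le CL^{1/6}$. Afterwards $\int\|\nabla\mathcal L\|^2\le2g$, so the remaining length is at most 2.

At any time, then, only $O(L^{1/3})$ layers are further than $\varrho$ from their initial values. Cut the products in Eq. 8 at these layers and apply Lemma 2(i) to the pieces. This gives $\Delta\mathcal L\le e^{-2(\lambda-\varepsilon)L+o(L)}$. The Jacobian of the flow is thus $\exp(-\int\Delta\mathcal L)=1-o(1)$ on $\mathcal A$.

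A change of variables now gives $\mathbb P(\mathcal A,\ \theta(t)\in\mathcal B)\le2\,\mathbb P(\mathcal B)$ for each $t\le2/g$. But a trajectory from $\mathcal A$ spends at most $2g/(2g)^2=1/(2g)$ of the window $[1/g,2/g]$ outside $\mathcal B$. By Fubini's theorem, $\mathbb P(\mathcal A)\le4\,\mathbb P(\mathcal B)\to0$.

So w.h.p. $\Gamma\ge g/L^2$ at some time $t_0\le2/g$ with $M(t_0)\le2\log^2L$. Lemma 3 gives $T_{\rm BP}\le e^{\lambda L+o(L)}$. ∎

#### A.3.5 Upper bounds for chains (Theorems 1 and 2b)

**Lemma 4.** For the unit chain with $0<p(0)<1-1/\sqrt2$, let $H=\log p(0)^{-2}$. Up to time $T_{\rm PC}$, every $N_\ell$ increases, and
$$d_\ell\le\log\frac{N_\ell}{N_\ell(0)},\qquad \tau\le H,\qquad N_\ell\le N_\ell(0)+2H,\qquad b_j^2\le W_{j:1}(0)^{-2}.$$
Moreover, $T_{\rm PC}\le HL\max_jb_j^2(T_{\rm PC})<\infty$.

*Proof.* Here $N_\ell'=u_\ell+p/(1-p)\in(0,2]$, so $p$ and $s$ increase. For $\ell\ge2$ we have $u_\ell\ge b_{\ell-1}^2/s=N_\ell d_\ell'$. For $\ell=1$ we have $N_1'\ge p^2\ge N_1d_1'$. This proves the bound on $d_\ell$, and summing it gives $\tau\le H$.

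The bound on $N_\ell$ follows from $N_\ell'\le2$. The bound on $b_j$ follows from $b_j=p/W_{j:1}$. Finally, $\psi\ge1/2$ gives $\dot\tau\ge1/s$, so $t\le\tau s$. ∎

For Gaussian weights, the law of large numbers gives $H=O(L)$ and $\max_jW_{j:1}(0)^{-2}\le e^{(2\lambda+o(1))L}$ w.h.p. This completes Theorem 1.

For the uniform chain, $H=L\alpha$ and $N_\ell\le3L\alpha$. Hence
$$\log T_{\rm PC}\le2\mu+\max_j\min\{j\alpha,\ (L-j)(\mu+\log3)\}\le2\mu+K+L\log3 .$$
We have $K/L\ge\frac12\min(\alpha,\mu)\ge\frac12\log\alpha$, which tends to infinity as $\sigma\to0$. Also $\mu\le L+2K/L$. The right-hand side is thus at most $(1+4/L)K+4L\le(1+\varepsilon)K$, which proves Theorem 2b. ∎

#### A.3.6 Lower bound for SGD (Theorem 2a)

Throughout, $\sigma$ is sufficiently small in terms of $\varepsilon$ alone. Define $d_\ell,c_\ell,h$ as before, with integrals replaced by sums weighted by the step sizes. Let $e_\ell=\sum_i\eta_i^2\|G_\ell\|_F^2$. Lemma 1 holds for every mini-batch, so
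$$N_\ell=N_\ell(0)+h+c_\ell+e_\ell,\qquad W_\ell W_\ell^\top\preceq W_{\ell+1}^\top W_{\ell+1}+Q_\ell .\tag{12}$$
Here $Q_\ell=W_\ell(0)W_\ell(0)^\top+\sum_i\eta_i^2G_\ell G_\ell^\top$ is positive semidefinite, with trace at most $\sigma^2+e_\ell$.

Let $\bar t=e^{(1-\varepsilon)K}$. We prove by induction that every iterate with elapsed time at most $\bar t$ satisfies
$$|h|\le\sigma^2,\qquad e_\ell\le\sigma^2+\min(c_\ell,1)\quad\text{for all }\ell,\tag{13}$$
and $\|p\|\le1$. Assume Eq. 13 up to the current iterate, and $\|p\|\le1$ at earlier iterates. Put
$$a_\ell=c_\ell+2\sigma^2,\qquad \pi_\ell=\max(1,4a_\ell),\qquad \Pi=\prod_\ell\pi_\ell .$$
Then $a_\ell-3\sigma^2\le N_\ell\le2a_\ell\le\pi_\ell/2$. Call a layer *active* if $a_\ell>1/4$. The active layers are the top $k$ layers for some $k<L$, and we set $m=L-k$. Steps 1 and 2 below apply to every iterate so far.

**Step 1: the staircase.** While $a_\ell\le1/4$,
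$$\sum_{j<\ell}E_j\le E_\ell\sum_{q\ge1}(2a_\ell)^q\le4a_\ell E_\ell .$$
Hence $\min(a_\ell,1/4)\le2\sigma^2e^{4d_\ell}$ at every iterate.

An active layer therefore has $d_\ell\ge\kappa:=\frac14\log\frac1{8\sigma^2}\ge\alpha/5$. A layer $\ell<m$ has $d_\ell\le a_{\ell+1}\le1/4$, and thus $N_\ell\le12\sigma^2$. It follows that $a_{m+q}\ge(q-1)\kappa$, and for $k\ge1$,
$$\Pi\ge(4\kappa)^{k-1}(k-1)!\ge(\kappa k)^{k-1}.\tag{14}$$

**Step 2: alignment.** We claim that
$$s\ge\Pi^{1-\delta}/4,\qquad\text{where }\delta=7/\log\kappa+20/\kappa\le1/4 .\tag{15}$$
This is clear for $k=0$. For $k=1$ it follows from $s\ge1+N_L$. Suppose that $k\ge2$.

Let $R_\ell=N_\ell-\|W_\ell\|^2$. Then $R_L=0$, because the output is scalar. Let $P$ project onto the orthogonal complement of a top right singular vector of $W_{\ell+1}$. The Eckart–Young theorem and Eq. 12 give
$$R_\ell\le\|PW_\ell\|_F^2\le R_{\ell+1}+2 .$$
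For active $\ell$, both $R_\ell$ and $\|PW_\ell\|_F^2$ are therefore at most $2(k-1)$.

Consider the layers with $a_\ell\ge10k$. They form a top segment and satisfy $\|W_\ell\|^2\ge0.8a_\ell\ge8k$. Suppose that a unit vector $v$ has $\|W_\ell v\|^2\ge\|W_\ell\|^2/2$. Then $\|PW_\ell v\|^2\le2k\le\|W_\ell v\|^2/2$. So $W_\ell v$, once normalised, has the same property for $W_{\ell+1}$. Propagating a top singular vector through the segment gives $s\ge\prod_{a_\ell\ge10k}(\pi_\ell/10)$.

At most $1+10k/\kappa$ other layers are active, and each has $\pi_\ell\le40k$. Hence
$$\Pi/s\le10^k(4k)^{1+10k/\kappa}\le\Pi^\delta .$$
The last inequality uses Eq. 14 and $k\log10+\log4k\le7(k-1)$. This proves Eq. 15.

**Step 3: most layers stay small.** A step of size $\eta$ increases each $a_\ell$ by at most $8\eta/s$. By Eq. 15, it multiplies $X=\Pi^{1-\delta}\ge1$ by at most $\exp(128\eta L/X)$. By convexity, the increase in $X$ is at most $e^{128\eta L}-1\le128\eta e^L$. So $X\le129e^L\bar t$. Since $K/L\to\infty$ and $\delta\to0$ as $\sigma\to0$,
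$$\log\Pi\le(1-\varepsilon/2)K .$$

Let $\phi=\alpha/(\alpha+\mu)$, so that $K=L\phi\mu=L(1-\phi)\alpha$. If $k-1>\varepsilon L/16$, then $\log(\kappa k)\ge(1-\varepsilon/4)\mu$. Eq. 14 then gives $k-1\le(1-\varepsilon/4)\phi L$. In either case, $L\ge64/\varepsilon$ implies
$$m-3\ge(1-\varepsilon/8)(1-\phi)L .$$
As $\alpha-\log12\ge(1-\varepsilon/8)\alpha$, we obtain $(12\sigma^2)^{m-3}\le e^{-(1-\varepsilon/4)K}$. Consequently,
$$\|p\|^2\le\Pi\,(12\sigma^2)^{m-1}\le e^{-\varepsilon K/4},\qquad \bar t\,(12\sigma^2)^{m-3}\le1/144 .\tag{16}$$
The first inequality is the conclusion of the theorem at the current iterate.

**Step 4: closing the induction.** We verify Eq. 13 at the next iterate. Keep $m$ at its current value. The layers below $m$ have satisfied $N_\ell\le12\sigma^2$ at all iterates so far.

We have $|p\xi|/s\le\sqrt{E_{m-1}}\,(12\sigma^2)^{(m-1)/2}$. After the step, $d_{m-1}\le1/4+1/16$. Cauchy–Schwarz and Eq. 16 give
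$$h^2\le2\bar t\,d_{m-1}(12\sigma^2)^{m-1}\le\sigma^4 .$$

For $e_\ell$ we use $\|G_\ell\|_F^2\le2\|A_\ell\|_F^2+2\|B_\ell\|_F^2$ and $s^2\ge\Pi^{3/2}/16$. First,
$$\|A_\ell\|_F^2\le4\Pi(12\sigma^2)^{m-2}/s^2\le64(12\sigma^2)^{m-2}.$$
By Eq. 16, these terms contribute at most $\sigma^2$.

Second, $N_j\le\pi_j/2$ implies $\|b_\ell\|^2\|S_{\ell-1}\|\le2\Pi/\pi_\ell$. Therefore
$$\|B_\ell\|_F^2\le\frac{\psi}{s^2}\|b_\ell\|^2\|S_{\ell-1}\|\sum_{j<\ell}E_j\le128\,\pi_\ell^{-3/2}\sum_{j<\ell}E_j .$$
So $2\eta^2\|B_\ell\|_F^2$ is at most $\pi_\ell^{-3/2}$ times the increment of $c_\ell$. The sum of these terms is at most $c_\ell$. Each increment is at most $1/16$, so the sum is also at most
$$\frac1{16}+\int_0^\infty\max(1,4u)^{-3/2}\,du=\frac{13}{16}.$$
This proves Eq. 13. The statement for gradient flow follows by letting the step size tend to zero on $[0,\bar t]$. ∎

#### A.3.7 Critical depth (Theorem 3)

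Here $L\alpha=(2z+o(1))\sigma^{-2}$ and $\alpha\asymp\log L$. Thus $\log T_{\rm BP}=L\alpha/2+o(L)$. For $0\le k\le L$, define
$$f(k)=\log(k!\,\alpha^k),\qquad g(k)=(L-k)\alpha,\qquad \Xi=\max_k\min\{f(k),g(k)\}.$$
Since $f$ increases and $g$ decreases, $\max\{f(k),g(k)\}\ge\Xi$ for every $k$. We show that $\log T_{\rm PC}=\Xi+o(L)$.

**Upper bound.** Lemma 4 gives $N_\ell\le\sigma^{-4}$, and hence $d_\ell\le3\alpha$. For $\ell\ge3$,
$$N_\ell'\ge u_\ell\ge N_\ell(1+N_{\ell-1})\,d_\ell',\qquad N_{\ell-1}=N_\ell-d_{\ell-1}\ge N_\ell-3\alpha .$$
It follows that
$$d_\ell\le\int_{\sigma^2}^{6\alpha}\frac{dN}N+\int_{6\alpha}^\infty\frac{2\,dN}{N^2}=(1+o(1))\alpha .$$

At time $T_{\rm PC}$, let $m=L-k$ be the last layer with $N_m\le1$. The norms increase with $\ell$, so $b_m^2=\max_jb_j^2$. Since $N_{m+q}\le(q+5)(1+o(1))\alpha$, we have $\log b_m^2\le f(k)+o(L)$. Lemma 4 gives $\log b_m^2\le g(k)$, and therefore $\log T_{\rm PC}\le\Xi+o(L)$.

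**Lower bound.** Let $t_*$ be the earlier of $T_{\rm PC}$ and the first time at which $h=\sigma^2/L$. On $[0,t_*]$, we have $N_\ell\le a_\ell:=\sigma^2(1+1/L)+c_\ell$. While $a_\ell\le1/\alpha$, a geometric sum gives $\dot a_\ell\le a_\ell\dot d_\ell/(1-1/\alpha)$. Thus
$$\min(a_\ell,1/\alpha)\le\sigma^2(1+1/L)\,e^{d_\ell/(1-1/\alpha)} .$$

At $t_*$, let $m=L-k$ be the last layer with $a_m\le1/\alpha$. Layers above $m$ have $d_\ell\ge(1-o(1))\alpha$, which gives $\log s\ge f(k)-o(L)$. Layers below $m$ have $d_\ell\le1/\alpha$, and hence $N_\ell\le(1+o(1))\sigma^2$. This gives $p^2\le s\,e^{-g(k)+o(L)}$ throughout $[0,t_*]$.

Next, $\dot s\le s\sum_\ell\dot N_\ell/N_\ell\le4L/\sigma^2$ and $s(0)\le2$. Therefore
$$\log(1+t_*)\ge\log s-o(L)\ge f(k)-o(L).$$
If $t_*=T_{\rm PC}$, then $p$ is a positive constant, so $\log s\ge g(k)-o(L)$. Otherwise $h=\sigma^2/L$. Cauchy–Schwarz with $\int dt/s\le\tau\le L\alpha$ then gives $h^2\le t_*e^{-g(k)+o(L)}$. In both cases $\log(1+t_*)\ge g(k)-o(L)$. Hence $\log T_{\rm PC}\ge\Xi-o(L)$.

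**Evaluation.** Let $\zeta=\frac12\log(z/e)$ and $k=\lfloor\frac L2(1-\zeta/\alpha)\rfloor$. Then $\log(k\alpha/e)=\alpha+2\zeta+o(1)$. By Stirling's formula, both $f(k)$ and $g(k)$ equal $\frac L2(\alpha+\zeta)+o(L)$, and therefore so does $\Xi$. Subtracting $\log T_{\rm BP}$ leaves
$$\log\frac{T_{\rm PC}}{T_{\rm BP}}=\frac L4\log\frac ze+o(L).\qquad∎$$
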